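# Predictor-Rejector Multi-Class Abstention in Polynomial Time: An Approximation Scheme for Linear Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computational problem of multi-class learning with abstention in the predictor-rejector formulation. For every $\alpha>0$, we give an algorithm whose abstention loss is at most $(1+\alpha)\mathrm{OPT}+\epsilon$, where $\mathrm{OPT}$ is the loss of the best pair of a linear predictor and a linear rejector. Labels and abstention costs are arbitrary, so learning to defer is included. We assume only that the density of the inputs is at most $M$ times a Gaussian density. With $n$ classes in dimension $d$, the running time is $(dnM/\epsilon)^{C}$, where $C$ depends on $\alpha$ alone. For statistical query algorithms, this dependence on $\alpha$ cannot be removed.

The result is also new without abstention. For agnostic multi-class linear classification under Gaussian inputs, it improves the polynomial-time guarantee from $\widetilde O(n\cdot\mathrm{OPT})+\epsilon$ to $(1+\alpha)\mathrm{OPT}+\epsilon$. It also gives an approximation scheme for Boolean functions of any fixed number of halfspaces.

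## 1. Introduction

Many learning systems can decline an input or pass it to a person. The quality of such a system depends on how well its predictions and its abstentions fit together. A model of limited capacity should spend that capacity on the inputs it will answer.

Three formulations of the problem are common. *Confidence-based methods* threshold an estimate of the class probabilities (Chow, 1970). The *score-based formulation* treats abstention as one more label (Mozannar and Sontag, 2020). The *predictor-rejector formulation* selects a predictor $h\in\mathcal H$ together with a rejector $r\in\mathcal R$ (Cortes, DeSalvo and Mohri, 2016). We focus on the last one, which was introduced for hypothesis sets that need not contain the Bayes classifier.

For many classes, Ni et al. (2019) asked whether this formulation has consistent surrogate losses. Mao, Mohri and Zhong (2024) showed that it does, and proved $(\mathcal H,\mathcal R)$-consistency bounds for single-stage and two-stage surrogates. These bounds do not yet give an efficient way to compete with the best pair. The single-stage losses are not jointly convex. The bounds also contain minimizability gaps, which can be large for restricted hypothesis sets. Some assumption is needed, since Mozannar et al. (2023) showed that learning a linear pair for deferral is computationally hard even in the realizable case. This leaves the following question: *under a natural assumption on the inputs alone, can one nearly match the best linear predictor-rejector pair in polynomial time?*

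We show that one can. Section 3 explains why the predictor and the rejector cannot simply be chosen in turn. Section 4.1 gives a negative result, followed by the approximation scheme. Section 4.2 develops the main tool, a dimension reduction for distributions dominated by a Gaussian. Section 4.3 describes the algorithm, and Section 4.4 gives other consequences. Related work is discussed in Appendix A. Our contributions are the following:

- A polynomial-time approximation scheme for linear predictor-rejector pairs and for linear score-based rules, with an exponent independent of the number of classes and of the costs.
- The same guarantee for agnostic multi-class linear classification. The best previous polynomial-time factor that we know of is $\widetilde O(n)$ (Diakonikolas, Kane and Ma, 2026).
- A polynomial-time algorithm that finds $O(\log M)$ directions outside of which the inputs look Gaussian to every function of a few halfspaces.
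- An approximation scheme for agnostically learning any Boolean function of a fixed number of halfspaces.

## 2. Preliminaries

**Abstention loss.** Let $\mathcal Y=\{1,\dots,n\}$. Examples $(x,y,c)\in\mathbb R^d\times\mathcal Y\times[0,1]$ are drawn i.i.d. from an unknown distribution, where $c$ is the cost of abstaining. A *rule* is a map $f:\mathbb R^d\to\mathcal Y\cup\{\bot\}$, and its abstention loss is

$$\mathcal E(f)=\mathbb E\big[\mathbf 1_{f(x)\notin\{y,\bot\}}+c\,\mathbf 1_{f(x)=\bot}\big].$$

The cost may be a constant, a function of $x$, or the error of an expert on the example.

**Linear hypothesis sets.** A *linear predictor-rejector rule* is given by affine scores $h(\cdot,1),\dots,h(\cdot,n)$ and an affine function $r$. It abstains if $r(x)\le0$, and otherwise predicts the label of highest score. A *linear score-based rule* has one affine score for each element of $\mathcal Y\cup\{\bot\}$, and returns the element of highest score. Ties are broken by a fixed order. We write $\mathrm{OPT}$ for the infimum of $\mathcal E$ over the rules of both kinds.

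Halfspaces may be open or closed, and include $\emptyset$ and $\mathbb R^d$. Let $\mathcal S_t$ be the family of Boolean combinations of at most $t$ halfspaces. For a subspace $W$, let $\mathcal S_t(W)$ be the subfamily whose normal vectors lie in $W$.

**Smooth distributions.** Let $\gamma$ be the standard Gaussian distribution on the Euclidean space under consideration. A distribution $P$ is *$M$-smooth* if $P(S)\le M\gamma(S)$ for every Borel set $S$. We assume that $M\ge e^2$ is known, and write $L=\ln M$.

A Gaussian conditioned on any event of probability at least $1/M$ is $M$-smooth. The uniform distribution on a ball, used in the motivating example of Mao, Mohri and Zhong (2024), is $O(\sqrt d)$-smooth after scaling to radius $\sqrt d$, by Stirling's formula.

We write $x_W$ for the orthogonal projection of $x$ on $W$, and $P_W$ for its law. Projections preserve $M$-smoothness. Conditioning on an event of probability $\theta$ replaces $M$ by $M/\theta$. The characteristic function of $P$ is $\widehat P(\xi)=\mathbb E_P\,e^{i\langle\xi,x\rangle}$.

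**Efficient algorithms.** Parameters introduced by the word "fix" are constants, on which $O(\cdot)$ and the degrees of polynomials may depend. An algorithm is *efficient* if it succeeds with probability $1-\zeta$ using time and samples polynomial in $d$, $M$, $1/\zeta$ and, where present, $n$ and $1/\epsilon$. We work with real arithmetic, and count linear programs and singular value decompositions as polynomial-time operations.

## 3. Counterexample for two-stage learning

We first show that choosing the best linear predictor, and then the best linear rejector for it, can lose an unbounded factor even for Gaussian inputs.

**Setting.** Let $d=1$, $x\sim\gamma$, and let the cost be a constant $c\in(0,1/2]$. Put $\beta=c/4$. Cut the line into consecutive intervals $I_1,\dots,I_4$ of probabilities $2\beta$, $\frac{1-3\beta}2$, $\beta$, $\frac{1-3\beta}2$. Give them the labels $1,2,1,3$.

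**The best pair.** One can reject $I_1$ and predict correctly elsewhere. Thus $\mathrm{OPT}\le c^2/2$.

**The two-stage solution.** The decision regions of a linear predictor are intervals, and one linear predictor has classification error $\beta$. A predictor that outputs label $1$ somewhere on $I_3$ errs on all of $I_1$ or on all of $I_2$. Hence every minimizer of the classification error errs on all of $I_3$. A linear rejector either accepts all of $I_3$, or rejects all of $I_2$ or all of $I_4$. In both cases the abstention loss is at least $c/4\ge\mathrm{OPT}/(2c)$.

## 4. Predictor-rejector approximation scheme

### 4.1 Guarantees

We begin with a negative result, which shows what form a polynomial-time guarantee can take.

**Theorem 1 (Negative result for exact learning).** *Fix a constant cost $c\in(0,1]$. Let $n=2$ and $x\sim\gamma$. Any learner that attains abstention loss $(1+\alpha)\mathrm{OPT}+\alpha$ yields an agnostic learner for halfspaces with excess error $O(\alpha)$. Consequently, for small $\alpha$ and sufficiently large $d$, a statistical query learner with this guarantee needs either $2^{d^{\Omega(1)}}$ queries or a query of tolerance $d^{-\Omega(1/\alpha^2)}$.*

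The proof (Appendix C.1) is a short reduction. In view of Theorem 1, we seek a running time that is polynomial for each fixed $\alpha$.

**Theorem 2 (Approximation scheme for multi-class abstention).** *Fix $\alpha\in(0,1]$. There is an efficient algorithm that, for any $n$, $d$, $\epsilon\in(0,1)$ and any distribution of $(x,y,c)$ with an $M$-smooth marginal on $x$, returns a rule $g$ with*

$$\mathcal E(g)\le(1+\alpha)\,\mathrm{OPT}+\epsilon .$$

*The rule $g$ can be evaluated in polynomial time. All exponents depend only on $\alpha$.*

The proof is in Appendix C.5. The guarantee contains no minimizability gap, and it holds uniformly as the costs tend to zero. The rule $g$ is in general not linear.

When $c\equiv1$, replacing an abstention by any label does not increase the loss. This gives the following corollary.

**Corollary 3 (Agnostic multi-class linear classification).** *Fix $\alpha\in(0,1]$. Under any $M$-smooth marginal and arbitrary labels, one can efficiently find a classifier with error at most $(1+\alpha)\,\mathrm{opt}+\epsilon$, where $\mathrm{opt}$ is the error of the best $n$-class linear classifier.*

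### 4.2 Dimension reduction for smooth distributions

Our algorithm reweights the data many times. Reweighting destroys Gaussianity, and it can concentrate the data in a thin slab around a decision boundary. It preserves smoothness, however, with a polynomially larger $M$. We therefore need tools whose cost is polynomial in $M$.

**Theorem 4 (Finding a non-Gaussian direction).** *Fix $B\ge1$ and $\beta\in(0,1)$. There is an efficient algorithm that, given samples $X$ from an $M$-smooth distribution $Q$, does one of the following:*

1. *It returns a unit vector $u$ such that $\mathrm{KL}(\mathrm{law}\langle u,X\rangle\,\|\,\gamma)\ge\beta^2/32$.*
2. *It returns nothing, and then $|\widehat Q(\xi)-e^{-\|\xi\|^2/2}|\le\beta$ for all $\|\xi\|\le B$.*

A large moment is not enough to produce such a direction. It may come from a rare event that contributes almost no relative entropy, and there can be many more than $L$ directions of this kind. The proof (Appendix C.2) uses these directions only to build a feature space of polynomial size. It then regresses $X-Z$ on the features of $X+Z$, where $Z$ is an independent Gaussian. An entropy bound shows that the regression has $O(L)$ significant output directions, and their span can be searched exhaustively.

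Each direction found in this way uses a constant amount of a total entropy budget $L$. This leads to the following structural result.

**Theorem 5 (Logarithmic-dimensional structure).** *Fix $t\ge1$ and $\delta\in(0,1)$. Given samples from $M$-smooth distributions $P^1$ and $P^2$, one can efficiently find a subspace $W$ of dimension $O(L)$ such that*

$$\big|P^j(S)-(P^j_W\otimes\gamma_{W^\perp})(S)\big|\le\delta\qquad\text{for all }S\in\mathcal S_t\text{ and }j\in\{1,2\}.$$

The proof is in Appendix C.3. It needs no margin assumption. Since exhaustive search in dimension $O(L)$ takes time $M^{O(1)}$, we obtain the following corollary (Appendix C.4).

**Corollary 6 (Finding a set of nearly maximal discrepancy).** *In the setting of Theorem 5, one can efficiently find a list $\mathcal L\subset\mathcal S_t$ such that, for all real $\lambda_1,\lambda_2$,*

$$\max_{S\in\mathcal L}\sum_j\lambda_jP^j(S)\ \ge\ \sup_{S\in\mathcal S_t}\sum_j\lambda_jP^j(S)-\delta\,(|\lambda_1|+|\lambda_2|).$$

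### 4.3 Algorithm

Two obstacles remain. The decision regions of an $n$-class rule involve about $n$ halfspaces, whereas $t$ is constant. Also, $\delta$ is constant, whereas $\mathrm{OPT}$ may be very small. We handle both by splitting the loss into parts that involve few labels, and testing each part at its own scale.

**Outcomes.** Replacing $c$ by a Bernoulli variable of mean $c$ leaves $\mathcal E$ unchanged. We may thus assume that the outcome $O=(y,c)$ lies in $\mathcal O=\mathcal Y\times\{0,1\}$. Let $\ell(b,o)$ be the loss of the action $b\in\mathcal Y\cup\{\bot\}$ on the outcome $o$. For $q\in\mathbb R_+^{\mathcal O}$, define

$$\ell(b,q)=\sum_o q_o\,\ell(b,o),\qquad\Lambda(q)=\min_b\ell(b,q).$$

The function $\Lambda$ is positively homogeneous and superadditive. For an integer $k\ge2$, let $\mathcal T$ be the family of nonempty sets of at most $k+1$ labels.

**Lemma 7 (Sparse decomposition of the Bayes risk).** *Every probability vector $p$ on $\mathcal O$ can be written in polynomial time as $p=\sum_{T\in\mathcal T}q_T$, where $q_T\ge0$ is supported on $T\times\{0,1\}$ and*

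$$\sum_{T\in\mathcal T}\Lambda(q_T)\ge(1-1/k)\,\Lambda(p).$$

The proof is in Appendix B.1. We use the parameters

$$k=\lceil4/\alpha\rceil,\quad t=(k+2)^2,\quad\delta=\frac1{2k(k+2)},\quad N=2(k+2)^2n^{k+1},\quad\eta=\frac{\epsilon}{21N}.$$

**Probes.** The algorithm maintains a model $p(x)$, a probability vector on $\mathcal O$ that is initially uniform. Let $g(x)$ be an action minimizing $\ell(\cdot,p(x))$, and let $q_T(x)$ be the decomposition of $p(x)$ from Lemma 7. A *probe* is a pair $(a,o)$ with $a:\mathbb R^d\to[0,1]$ and $o\in\mathcal O$. It defines an observed measure and a modeled measure on $\mathbb R^d$:

$$\nu(S)=\mathbb E\big[a(x)\mathbf 1_{O=o}\mathbf 1_S(x)\big],\qquad\tilde\nu(S)=\mathbb E\big[a(x)\,p_o(x)\mathbf 1_S(x)\big].$$

We use two families, each with at most $N$ probes.

(i) For each $o\in\mathcal O$, take $a(x)=\ell(g(x),o)$.

(ii) For each $T\in\mathcal T$, $b\in T\cup\{\bot\}$ and $o\in T\times\{0,1\}$, take

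$$a_{T,b,o}=\frac{q_{T,o}}{p_o}\;\ell(b,o)\;\frac{\Lambda(q_T)}{\ell(b,q_T)},\tag{1}$$

with value $0$ where a denominator vanishes.

**Checks and updates.** To *check* a set $S$ for a probe $(a,o)$, estimate $\nu(S)-\tilde\nu(S)$ to within $\eta$ from fresh samples. If the estimate has absolute value at least $2\eta$ and sign $\sigma$, replace $p(x)$ by the Euclidean projection of

$$p(x)+\sigma\eta\,a(x)\mathbf 1_S(x)\,e_o$$

on the simplex, and start a new round. Here $e_o$ is the coordinate vector of $o$.

In each round, the algorithm does the following for every probe:

1. Check $S=\mathbb R^d$.
2. Estimate $\tilde\nu(\mathbb R^d)$ to within $\eta$. If the estimate is at least $5\eta$, apply Corollary 6 to the normalizations of $\nu$ and $\tilde\nu$, with smoothness parameter $M/\eta$, and check every set in the list.

When a round ends without an update, the algorithm returns $g$.

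The last factor in (1) is what makes the guarantee multiplicative. It keeps the total modeled mass of the probes in (ii) below $(k+2)\,\mathbb E\Lambda(p(x))$, however many classes there are and however small the costs are.

### 4.4 Other consequences

The proof of Theorem 2 uses linearity only through the fact that the comparison of a few actions is decided by a few halfspaces. The same proof therefore gives the following (Appendix C.5).

**Corollary 8 (Functions of halfspaces).** *Fix $\alpha\in(0,1]$ and $t\ge1$. Under any $M$-smooth marginal and arbitrary binary labels, one can efficiently find a classifier with error at most $(1+\alpha)\,\mathrm{opt}+\epsilon$, where $\mathrm{opt}$ is the error of the best Boolean function of $t$ halfspaces.*

Our hypothesis sets are invariant under affine maps, so $\gamma$ may be replaced by any known nondegenerate Gaussian. Finally, when $\mathrm{OPT}=0$, Theorem 2 shows that the realizable deferral problem of Mozannar et al. (2023) is efficiently learnable under smooth marginals.

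## 5. Conclusion

We gave a polynomial-time approximation scheme for multi-class abstention and deferral with linear hypotheses, under arbitrary labels and costs. Neither the joint choice of predictor and rejector nor the number of classes prevents efficient learning when the inputs are dominated by a Gaussian.

The result concerns computational complexity. The exponent is large, and we do not claim that the algorithm is practical. We leave open whether the scheme extends to all log-concave marginals, and what factor is attainable when the output must itself be a linear pair.

## Appendix A. Related work

For one halfspace under Gaussian inputs, polynomial regression attains $\mathrm{opt}+\epsilon$ in time $d^{\mathrm{poly}(1/\epsilon)}$ (Kalai, Klivans, Mansour and Servedio, 2008). For homogeneous halfspaces, Awasthi, Balcan and Long (2017) obtained $O(\mathrm{opt})+\epsilon$ in polynomial time, and Daniely (2015) gave an approximation scheme on the sphere. Diakonikolas, Kane and Stewart (2018) learned intersections of halfspaces with error polynomially related to $\mathrm{opt}$.

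For multi-class linear classifiers, Diakonikolas, Iakovidis, Kane and Zarifis (2025) obtained a constant factor, in time polynomial in $d$ but exponential in $n$ and $1/\epsilon$. Diakonikolas, Iakovidis and Ma (2026) gave polynomial-time robust learners under Gaussian inputs. The closest result to Corollary 3 is that of Diakonikolas, Kane and Ma (2026). They obtain $\widetilde O(n\cdot\mathrm{opt})+\epsilon$ in polynomial time and $O(n)\,\mathrm{opt}+\epsilon$ in quasi-polynomial time. Their results cover all log-concave marginals, which ours do not. Smooth marginals, on the other hand, need not be log-concave.

Several of our ingredients have precedents.

- Growing a subspace by conditional tests is the strategy of Diakonikolas, Iakovidis, Kane and Zarifis (2025). Bounding its dimension by entropy follows the proof of Chang's inequality by Impagliazzo, Moore and Russell (2014).
- The rotation in the proof of Theorem 4 is that of the Kac–Bernstein characterization of the Gaussian. The regression estimates a relative score function. Such functions are used for dimension reduction by Blanchard et al. (2006) and Zahm et al. (2022).
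- The updates in Section 4.3, and the comparison of observed with modeled outcomes, come from multicalibration and loss outcome indistinguishability (Hébert-Johnson et al., 2018; Gopalan et al., 2023).
- Agnostic boosting turns additive guarantees under reweighted distributions into multiplicative ones (Kalai, Mansour and Verbin, 2008; Feldman, 2010).
- Bounded density ratios are the notion of smoothness used by Haghtalab, Roughgarden and Shetty (2020).

The new parts are the dimension reduction in time polynomial in $M$, and the rescaled sparse probes that remove the dependence on $n$ and on the costs.

## Appendix B. Useful lemmas

### B.1 Proof of Lemma 7

Let $\bar p$ be the label marginal of $p$, and discard the labels with $\bar p_y=0$. Put $c_y=p_{(y,1)}/\bar p_y$ and $\bar c=\sum_y\bar p_yc_y$. Then $\Lambda(p)=\min\{\bar c,\,1-\max_y\bar p_y\}$.

Let $\kappa=\max\{1/k,\max_y\bar p_y\}$. The vector $\bar p$ lies in the polytope

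$$\Big\{v:\ 0\le v_y\le\kappa,\ \ \sum_yv_y=1,\ \ \sum_yv_yc_y=\bar c\Big\}.$$

Carathéodory's procedure writes $\bar p$, in polynomial time, as a convex combination of at most $n$ vertices. A vertex has at most two coordinates in $(0,\kappa)$. Its support size $s$ therefore satisfies $(s-2)\kappa<1$, which gives $s\le k+1$.

Lift each vertex $v$ to $\mathcal O$ by setting $q^v_{(y,1)}=v_yc_y$ and $q^v_{(y,0)}=v_y(1-c_y)$. Then $p$ is the same convex combination of the vectors $q^v$, and

$$\Lambda(q^v)\ge\min\{\bar c,1-\kappa\}\ge(1-1/k)\Lambda(p).$$

Group the terms by their label supports, and use the homogeneity and superadditivity of $\Lambda$. ∎

### B.2 Moments and entropy

**Lemma 9.** *(a) Let $P$ be $M$-smooth. Then $\mathrm{KL}(P\|\gamma)\le L$. For every polynomial $\phi$ of degree $j$ and every $s\ge1$,*

$$\|\phi\|_{L^s(P)}\le e\,\max\{s,L\}^{j/2}\,\|\phi\|_{L^2(\gamma)}.$$

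*(b) For any distribution $\mu$, the divergence $\mathrm{KL}(\mu\|\gamma)$ is at least $\frac12\|\mathbb E_\mu x\|^2$, and at least $\frac12|\widehat\mu(\xi)-e^{-\|\xi\|^2/2}|^2$ for every $\xi$. In dimension one, it is also at least $\frac14\mathbb E_\mu x^2-\frac12\ln2$.*

*Proof.* (a) The first claim is immediate. Let $s'=\max\{s,L\}\ge2$. Gaussian hypercontractivity states that $\|\phi\|_{L^{s'}(\gamma)}\le(s'-1)^{j/2}\|\phi\|_{L^2(\gamma)}$ (O'Donnell, 2014). Also,

$$\|\phi\|_{L^s(P)}\le\|\phi\|_{L^{s'}(P)}\le M^{1/s'}\|\phi\|_{L^{s'}(\gamma)},\qquad M^{1/s'}\le e.$$

(b) The second bound is Pinsker's inequality. The other two follow from $\mathrm{KL}(\mu\|\gamma)\ge\mathbb E_\mu\phi-\ln\mathbb E_\gamma e^\phi$, with $\phi(x)=\langle\mathbb E_\mu x,x\rangle$ and $\phi(x)=x^2/4$. ∎

### B.3 From characteristic functions to convex sets

**Lemma 10.** *For every $t\ge1$ and $\rho>0$, there are $B\ge1$ and $\beta\in(0,1)$ with the following property in every dimension. If $|\widehat Q(\xi)-e^{-\|\xi\|^2/2}|\le\beta$ for all $\|\xi\|\le B$, then $|Q(F)-\gamma(F)|\le\rho$ for every intersection $F$ of $t$ halfspaces.*

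*Proof.* By projecting on the span of the normals, we may assume that the dimension is at most $t$. Suppose the claim fails. Then, in some fixed dimension, there are distributions $Q_m$ and convex sets $F_m$ such that $\widehat Q_m\to\widehat\gamma$ pointwise and $|Q_m(F_m)-\gamma(F_m)|>\rho$. By Lévy's continuity theorem, $Q_m$ converges weakly to $\gamma$. Weak convergence to an absolutely continuous law is uniform over convex Borel sets (Ranga Rao, 1962), which is a contradiction. ∎

### B.4 Covers in a subspace

**Lemma 11.** *Fix $t\ge1$ and $\theta>0$. Given a subspace $W$ of dimension $O(L)$ and samples from any distribution $P$, one can efficiently list members of $\mathcal S_t(W)$ so that every $S\in\mathcal S_t(W)$ satisfies $P(S\triangle S')\le\theta$ for some listed $S'$.*

*Proof.* The family $\mathcal S_{2t}(W)$ has VC dimension $O(L)$. By the $\epsilon$-net theorem (Blumer et al., 1989), with probability $1-\zeta$, a sample of $m=O(L+\ln(1/\zeta))$ points meets every member of this family that has probability greater than $\theta$.

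For each of the $2^m$ subsets of the sample, use a linear program to find a halfspace with normal in $W$ that cuts it out, if one exists. List all Boolean combinations of $t$ of these halfspaces. The list has polynomial size. Every $S\in\mathcal S_t(W)$ agrees on the sample with some listed $S'$, so $P(S\triangle S')\le\theta$. ∎

## Appendix C. Proofs of main theorems

Each algorithm makes polynomially many estimates and subroutine calls, all on fresh samples. We give each one an inverse-polynomial failure probability, and argue on the event that none fails.

### C.1 Proof of the negative result (Theorem 1)

Let $(x,s)$, with $s\in\{\pm1\}$, be an instance of agnostic halfspace learning. If $c\ge1/2$, use $s$ as the label and replace abstentions by random guesses. The excess error is at most $2\alpha$.

If $c<1/2$, put $\kappa=\min\{c,\frac12-c\}$. Set $y=2$ with probability $c-\kappa s$, and $y=1$ otherwise. Given $(x,s)$, predicting $1$ has expected loss $c-\kappa s$, and predicting $2$ has expected loss at least $1/2>c$. A rule that predicts $1$ exactly on a set $S$ therefore has loss at least $c-\kappa\,\mathbb E[s\mathbf 1_S]$. When $S$ is an open halfspace, a linear pair attains this value. The classifier that is positive on $S$ has error $\Pr(s=1)-\mathbb E[s\mathbf 1_S]$. Hence the set on which the learner predicts $1$ has excess error at most $2\alpha/\kappa$.

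Both reductions preserve statistical queries. Diakonikolas, Kane, Pittas and Zarifis (2021) show that, for large $d$, learning halfspaces under $\gamma$ to excess error $\epsilon$ requires $2^{d^{\Omega(1)}}$ queries or a query of tolerance $d^{-\Omega(1/\epsilon^2)}$. ∎

### C.2 Proof of the search for a non-Gaussian direction (Theorem 4)

Put $\tau=\beta/(68Be^{B^2})$.

**Step 1: second moments.** Estimate $\mathbb E[XX^\top]$ to operator norm $1/2$. If the estimate has an eigenvalue of at least $5/2$, return the corresponding unit eigenvector $u$. Then $\mathbb E\langle u,X\rangle^2\ge2$, and Lemma 9(b) gives a divergence of at least $\frac12-\frac12\ln2>1/32$. From now on, we may assume that

$$\mathbb E\langle u,X\rangle^2\le3\quad\text{for every unit vector }u.\tag{2}$$

Let $Z\sim\gamma$ be independent of $X$, and set $X^\pm=(X\pm Z)/\sqrt2$. The pair $(X^+,X^-)$ is an orthogonal image of $(X,Z)$, so it is $M$-smooth on $\mathbb R^{2d}$. The chain rule for relative entropy and Lemma 9 give

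$$\mathbb E\big\|\mathbb E[X^-\mid X^+]\big\|^2\le2\,\mathbb E\,\mathrm{KL}\big(\mathrm{law}(X^-\mid X^+)\,\|\,\gamma\big)\le2L.\tag{3}$$

**Step 2: directions with large moments.** Choose a constant integer $J$ with $10eB/\sqrt J\le\tau$. Let $\psi_j$ be the normalized Hermite polynomial of degree $j$, and let $H_j(x)$ be the normalized Hermite tensor. Thus $\langle H_j(x),u^{\otimes j}\rangle=\psi_j(\langle u,x\rangle)$ for unit $u$, and $\|\langle\Theta,H_j\rangle\|_{L^2(\gamma)}=\|\Theta\|_F$ for symmetric tensors $\Theta$.

Let $\Theta_j=\mathbb EH_j(X^+)$. Applying Lemma 9(a) to the polynomial $\langle\Theta_j,H_j\rangle$ gives $\|\Theta_j\|_F\le eL^{j/2}$.

For $1\le j\le4J$, estimate $\Theta_j$ to Frobenius error $1$, and view the estimate as a $d\times d^{j-1}$ matrix. Let $U$ be the span of the left singular vectors of these matrices with singular value greater than $1$. Then

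$$\dim U\le\sum_{j\le4J}(eL^{j/2}+1)^2=L^{O(1)}.$$

For a unit vector $u\perp U$, we have $|\mathbb E\psi_j(\langle u,X^+\rangle)|\le2$ for all $j\le4J$. Expand $s^{4J}$ in the Hermite basis. Its coefficient vector has squared norm $\mathbb E_\gamma s^{8J}\le(8J)^{4J}$. By the Cauchy–Schwarz inequality,

$$\mathbb E\langle u,X^+\rangle^{4J}\le2\sqrt{4J+1}\,(8J)^{2J},\quad\text{hence}\quad\|\langle u,X^+\rangle\|_{4J}\le5\sqrt J.\tag{4}$$

**Step 3: a feature space.** Let $K=\lceil C\sqrt L\rceil$, where the constant $C$ is large enough that $2e^2B\sqrt{\max\{4K,L\}}/K\le\tau$. Let $\mathcal V$ be the span of the products of a polynomial of degree less than $K$ in $x_U$ and a polynomial of degree less than $J$ in $x_{U^\perp}$. Its dimension is at most

$$(\dim U+1)^K(d+1)^J=e^{O(\sqrt L\ln L)}(d+1)^J,$$

which is polynomial in $d$ and $M$.

We claim that for every $\|\omega\|\le2B$ there is a $\phi_\omega\in\mathcal V$, with complex coefficients, such that

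$$\|e^{i\langle\omega,\cdot\rangle}-\phi_\omega\|_2\le3\tau\quad\text{under both }\gamma\text{ and the law of }X^+.\tag{5}$$

The Taylor polynomial of $e^{is}$ of degree less than $m$ has error at most $|s|^m/m!$. For a random variable $s$, its error in $L^4$ is thus at most $(e\|s\|_{4m}/m)^m$. We apply this twice.

- For $s=\langle\omega_{U^\perp},X^+\rangle$ and $m=J$, the error is at most $\tau$ by (4).
- For $s=\langle\omega_U,X^+\rangle$ and $m=K$, the error is at most $\tau$ by Lemma 9(a).

The same moment bounds hold under $\gamma$. Let $\phi_\omega$ be the product of the two Taylor polynomials. The two exponentials have modulus one, so Hölder's inequality bounds the $L^2$ error of the product by $2\tau+\tau^2$. This proves (5).

**Step 4: regression.** Let $\Phi$ be the vector of product Hermite polynomials that forms a $\gamma$-orthonormal basis of $\mathcal V$. Define

$$\Sigma=I+\mathbb E\big[\Phi(X^+)\Phi(X^+)^\top\big],\qquad A=\mathbb E\big[X^-\Phi(X^+)^\top\big].$$

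For each row $A_j$ of $A$ and each vector $v$, the Cauchy–Schwarz inequality gives

$$(A_jv)^2\le\mathbb E\big[\mathbb E[X^-_j\mid X^+]^2\big]\;v^\top\Sigma v.$$

Taking the supremum over $v^\top\Sigma v=1$, summing over the rows and using (3), we obtain $\|A\Sigma^{-1/2}\|_F^2\le2L$.

By smoothness and hypercontractivity, the random entries that define $\Sigma$ and $A$ have second moments at most $M9^{K+J}$. Polynomially many samples therefore give estimates with $\|\Sigma'-\Sigma\|\le1/2$ and $\|A'-A\|_F\le\tau$. Since $\Sigma\succeq I$, we have $\Sigma/2\preceq\Sigma'\preceq2\Sigma$.

Let $V$ be the span of the left singular vectors of $A'\Sigma'^{-1/2}$ with singular value greater than $\tau$. This matrix has Frobenius norm at most $\sqrt2(\sqrt{2L}+\tau)$, so

$$\dim V=O(L).$$

For a unit vector $u\perp V$ and a complex vector $v$,

$$|u^\top Av|\le\tau\|\Sigma'^{1/2}v\|+\tau\|v\|\le(\sqrt2+1)\,\tau\,(v^*\Sigma v)^{1/2}.$$

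Take $v$ to be the coefficient vector of $\phi_\omega$. Then $v^*\Sigma v$ is the sum of the squared norms of $\phi_\omega$ under the two laws in (5), and is at most $8$. Hence $|\mathbb E[\langle u,X^-\rangle\phi_\omega(X^+)]|\le7\tau$. By (2), $\mathbb E\langle u,X^-\rangle^2\le2$. Using (5) once more, we obtain

$$\big|\mathbb E\big[\langle u,X^-\rangle e^{i\langle\omega,X^+\rangle}\big]\big|\le12\tau\qquad\text{for unit }u\perp V\text{ and }\|\omega\|\le2B.\tag{6}$$

**Step 5: reduction to $V$.** Put $G(\xi)=e^{\|\xi\|^2/2}\widehat Q(\xi)$. Since $\mathbb E[Ze^{i\langle\xi,Z\rangle}]=i\xi e^{-\|\xi\|^2/2}$, direct differentiation gives

$$\partial_uG(\xi)=i\,e^{\|\xi\|^2}\,\mathbb E\big[\langle u,X-Z\rangle\,e^{i\langle\xi,X+Z\rangle}\big].$$

By (6) with $\omega=\sqrt2\,\xi$, we have $|\partial_uG(\xi)|\le17\tau e^{B^2}$ for unit $u\perp V$ and $\|\xi\|\le B$. Integrating along the segment from $\xi_V$ to $\xi$ gives $|G(\xi)-G(\xi_V)|\le\beta/4$.

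Let $D(\xi)=\widehat Q(\xi)-e^{-\|\xi\|^2/2}=e^{-\|\xi\|^2/2}(G(\xi)-1)$. Since $\|\xi_V\|\le\|\xi\|$,

$$|D(\xi)|\le|D(\xi_V)|+\beta/4\qquad\text{for }\|\xi\|\le B.\tag{7}$$

**Step 6: search.** By (2), $D$ is $3$-Lipschitz. A cubic grid provides a $\beta/12$-net of the ball of radius $B$ in $V$, of size $O(B/\beta)^{\dim V}=M^{O(1)}$. Estimate $D$ to within $\beta/8$ at each point of the net.

If an estimate at some $\xi$ has modulus at least $3\beta/8$, then $|D(\xi)|\ge\beta/4$, and in particular $\xi\ne0$. Return $u=\xi/\|\xi\|$. By Lemma 9(b), the first alternative holds.

Otherwise $|D|\le\beta/2$ on the net, so $|D|\le3\beta/4$ on the ball in $V$. By (7), the second alternative holds. ∎

### C.3 Proof of the logarithmic-dimensional structure (Theorem 5)

Put $\rho=\delta/(5\cdot2^t)$, $m=\lceil t/\rho\rceil$ and $\theta=\rho/m^t$. Take $B$ and $\beta$ from Lemma 10.

**Procedure.** Start with $W=\{0\}$. In each round, do the following for both $P\in\{P^1,P^2\}$.

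1. Use Lemma 11 to build a $\theta$-cover of $\mathcal S_{2t}(W)$ under $P$.
2. For each set $E$ in the cover, estimate $P(E)$ to within $\theta/2$. Skip $E$ if the estimate is below $3\theta/2$.
3. Otherwise $P(E)\ge\theta$. Apply Theorem 4 to the law of $x_{W^\perp}$ given $x\in E$, which is $(M/\theta)$-smooth on $W^\perp$.

If a call returns a vector $u$, replace $W$ by $W'=W+\mathbb Ru$ and start a new round. If no call returns a vector, output $W$.

**Termination.** The event $E$ depends only on $x_W$. By the chain rule and the convexity of relative entropy, adding $u$ gives

$$
\begin{aligned}
\mathrm{KL}(P_{W'}\|\gamma)-\mathrm{KL}(P_W\|\gamma)
&=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\langle u,x\rangle\mid x_W)\,\|\,\gamma\big)\\
&\ge P(E)\,\mathrm{KL}\big(\mathrm{law}(\langle u,x\rangle\mid E)\,\|\,\gamma\big)\ \ge\ \theta\beta^2/32.
\end{aligned}
$$

The divergence of the other distribution does not decrease, and both divergences are at most $L$. Thus $\dim W\le64L/(\theta\beta^2)$ throughout, and the procedure is efficient.

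**Approximate independence.** Let $W$ be the output and $P\in\{P^1,P^2\}$. We claim that

$$|P(C\cap F)-P(C)\gamma(F)|\le\rho P(C)+3\theta\tag{8}$$

for every $C\in\mathcal S_{2t}(W)$ and every intersection $F$ of $t$ halfspaces with normals in $W^\perp$.

Choose $E$ in the last cover with $P(C\triangle E)\le\theta$. Replacing $C$ by $E$ changes the left side by at most $\theta$. If $E$ was skipped, the resulting quantity is at most $P(E)\le2\theta$. Otherwise, Theorem 4 and Lemma 10 bound it by $\rho P(E)\le\rho P(C)+\theta$. This proves (8).

**Conclusion.** Let $P'=P_W\otimes\gamma_{W^\perp}$, and first let $S=S_1\cap\dots\cap S_t$ be an intersection of halfspaces. Divide the real line into $m$ intervals of equal Gaussian measure. We associate a partition of $\mathbb R^d$ with each $S_j$.

- If the normal of $S_j$ lies in $W$, use $S_j$ and its complement.
- Otherwise, $S_j$ has the form $\{\langle u_j,x\rangle\ge\phi_j(x_W)\}$, possibly with strict inequality, where $u_j\perp W$ is a unit vector and $\phi_j$ is affine. Partition according to the interval that contains $\phi_j(x_W)$.

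The common refinement has at most $m^t$ cells, each in $\mathcal S_{2t}(W)$. On a cell $C$, replace each $\phi_j$ by the endpoints of its interval, and each halfspace of the first kind by $\emptyset$ or $\mathbb R^d$. This gives intersections $F^-\subset F^+$ of $t$ halfspaces with normals in $W^\perp$ such that

$$C\cap F^-\subset C\cap S\subset C\cap F^+,\qquad\gamma(F^+)-\gamma(F^-)\le t/m\le\rho.$$

The number $P'(C\cap S)$ lies between $P(C)\gamma(F^-)$ and $P(C)\gamma(F^+)$. By (8),

$$|P(C\cap S)-P'(C\cap S)|\le2\rho P(C)+3\theta.$$

Summing over the cells gives $|P(S)-P'(S)|\le5\rho$. Every member of $\mathcal S_t$ is a disjoint union of at most $2^t$ such intersections, which completes the proof. ∎

### C.4 Proof of the discrepancy guarantee (Corollary 6)

Find $W$ by Theorem 5 with accuracy $\delta/2$. Let $\mathcal L$ be a $\delta/4$-cover of $\mathcal S_t(W)$ under $(P^1+P^2)/2$, obtained from Lemma 11.

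For $S\in\mathcal S_t$ and $z\in W^\perp$, the set $S_z=\{x:x_W+z\in S\}$ belongs to $\mathcal S_t(W)$, and

$$(P^j_W\otimes\gamma_{W^\perp})(S)=\mathbb E_{z\sim\gamma_{W^\perp}}P^j(S_z).$$

Some $z$ therefore satisfies

$$\sum_j\lambda_jP^j(S_z)\ge\sum_j\lambda_jP^j(S)-\tfrac\delta2(|\lambda_1|+|\lambda_2|).$$

Finally, some member of $\mathcal L$ is within $\delta/2$ of $S_z$ under both distributions. ∎

### C.5 Proof of the approximation scheme (Theorem 2 and Corollary 8)

**Running time.** At an update, $\sigma(\nu(S)-\tilde\nu(S))\ge\eta$. Projection on the simplex does not increase the distance to $e_O$. Hence the potential $\mathbb E\|p(x)-e_O\|^2$ decreases by at least $2\eta^2-\eta^2=\eta^2$. It starts below $2$, so there are at most $2/\eta^2$ updates. The value $p(x)$ can be computed in polynomial time by replaying the updates at $x$.

When Corollary 6 is called, $\tilde\nu(\mathbb R^d)\ge4\eta$. The preceding check gives $|\nu(\mathbb R^d)-\tilde\nu(\mathbb R^d)|\le3\eta$, so $\nu(\mathbb R^d)\ge\eta$. Both measures are dominated by $M\gamma$. Their normalizations are therefore $(M/\eta)$-smooth, and can be sampled by rejection with acceptance probability at least $\eta$. The parameters $k$, $t$ and $\delta$ depend only on $\alpha$, so the algorithm is efficient.

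**State at termination.** In the last round, every checked set satisfies $|\nu(S)-\tilde\nu(S)|\le3\eta$. We claim that every probe satisfies

$$\nu(S)\ge\tilde\nu(S)-2\delta\,\tilde\nu(\mathbb R^d)-9\eta\qquad\text{for all }S\in\mathcal S_t.\tag{9}$$

If Corollary 6 was not called, then $\tilde\nu(\mathbb R^d)\le6\eta$ and (9) is trivial. Otherwise, apply its guarantee with the coefficients $\tilde\nu(\mathbb R^d)$ and $-\nu(\mathbb R^d)$. This gives

$$\tilde\nu(S)-\nu(S)\le3\eta+\delta\big(2\tilde\nu(\mathbb R^d)+3\eta\big),$$

which implies (9).

Summing the checks of $\mathbb R^d$ over the probes in (i) gives

$$\mathcal E(g)\le\mathbb E\,\ell(g(x),p(x))+3N\eta=\mathbb E\,\Lambda(p(x))+3N\eta.\tag{10}$$

**Local versions of a linear rule.** Let $f$ be a linear rule of either kind. For $T\in\mathcal T$, let $f_T$ be the rule obtained by deleting the scores of the labels outside $T$. It takes values in $T\cup\{\bot\}$. It is determined by the comparisons among at most $k+2$ affine scores and, in the predictor-rejector case, by the sign of $r$. Thus each set $\{f_T=b\}$ belongs to $\mathcal S_t$.

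If $f(x)\in T\cup\{\bot\}$, then $f_T(x)=f(x)$. Otherwise $f(x)$ has loss $1$ on every outcome whose label is in $T$. In both cases,

$$\ell(f_T(x),o)\le\ell(f(x),o)\qquad\text{for all }o\in T\times\{0,1\}.\tag{11}$$

**Lower bound on the loss of $f$.** Write $\nu_{T,b,o}$ and $\tilde\nu_{T,b,o}$ for the measures of the probes in (ii). By (1), (11) and $\sum_Tq_{T,o}=p_o$, every $x$ and every outcome $o=(y,c)$ satisfy

$$\sum_{T\ni y}a_{T,f_T(x),o}(x)\le\ell(f(x),o).$$

Taking expectations at $o=O$ gives

$$\mathcal E(f)\ge\sum_{T,b,o}\nu_{T,b,o}(\{f_T=b\}).\tag{12}$$

By (1), $\sum_oa_{T,b,o}\,p_o=\Lambda(q_T)$ for each $T$ and $b$. This also holds when $\ell(b,q_T)=0$, since then $\Lambda(q_T)=0$. Put $\bar\Lambda=\sum_T\mathbb E\,\Lambda(q_T(x))$. For each $T$, the sets $\{f_T=b\}$ partition $\mathbb R^d$ into at most $k+2$ parts. Therefore

$$\sum_{T,b,o}\tilde\nu_{T,b,o}(\{f_T=b\})=\bar\Lambda,\qquad\sum_{T,b,o}\tilde\nu_{T,b,o}(\mathbb R^d)\le(k+2)\bar\Lambda.$$

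Combining these relations with (9), (12) and Lemma 7, we obtain

$$\mathcal E(f)\ge\big(1-2\delta(k+2)\big)\bar\Lambda-9N\eta\ge(1-1/k)^2\,\mathbb E\,\Lambda(p(x))-9N\eta.$$

Since $k\ge4/\alpha$, we have $(1-1/k)^{-2}\le1+\alpha\le2$. With (10), this yields

$$\mathcal E(g)\le(1+\alpha)\,\mathcal E(f)+21N\eta=(1+\alpha)\,\mathcal E(f)+\epsilon.$$

Taking the infimum over $f$ proves Theorem 2.

For Corollary 8, run the algorithm with $n=2$, $c\equiv1$ and the given value of $t$. For a Boolean function $f$ of $t$ halfspaces, set $f_T=f$ when $T=\mathcal Y$, and $f_T\equiv y$ when $T=\{y\}$. The sets $\{f_T=b\}$ belong to $\mathcal S_t$ and (11) holds, so the same argument applies. ∎
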